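# A short derivation of the power spectrum and susceptibility of a leaky integrate-and-fire neuron with two-state noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leaky integrate-and-fire neuron with dichotomous input is one of the few spiking models with colored noise whose power spectrum and susceptibility are known in closed form. Droste and Lindner obtained both from a master equation, in the regime where the neuron fires only in the upper noise state. Here we prove their two formulas in the same regime, for arbitrary positive switching rates, reset voltage and refractory period. Both follow from one identity for the spike times, and no probability density has to be computed. The linear-response ansatz is not needed either: for a signal of small amplitude $\varepsilon$ made of finitely many sinusoids, we show that each long-time Fourier coefficient of the firing rate takes its linear-response value up to $O(\varepsilon^2)$.

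## I. Introduction

A noisy neuron fires irregularly when left alone and modulates its firing rate when stimulated. The power spectrum of the spike train describes the first property. The susceptibility describes the second, provided the stimulus is weak. Because of the threshold, neither is easy to calculate, particularly if the noise is correlated in time.

For the leaky integrate-and-fire (LIF) neuron with Gaussian white noise, the susceptibility [1, 2] and the spectrum [3] are known exactly. The former can be written compactly in terms of a solution of the backward Kolmogorov equation [4]. The rate response is also known for shot noise with exponentially distributed amplitudes [5].

For dichotomous Markov noise, the stationary rate was found in Ref. [6] and the interspike-interval density in Ref. [7]. Droste and Lindner [8] then obtained the spectrum and the susceptibility. They reduce the master equation to a second-order equation with singular sources and solve it by variation of parameters, treating two positions of the reset separately. The solution is simplified with the Wronskian and four hypergeometric identities. For the susceptibility, they assume a cyclostationary density that can be expanded in the signal amplitude.

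The present paper proves both formulas without these steps, in the regime of Ref. [8], where firing occurs only in the upper noise state. We use a function of the state whose mean is conserved from reset to threshold, and we sum this conservation law over all spikes.

Several ingredients are borrowed. Expressing passage times through the backward equation is classical [9]. The series solution that we need was given by Ratanov [10], who studied passage to a fixed point of the dynamics. Our treatment of the spectrum combines these with renewal theory [11]. The substitution that turns the signal into a moving threshold and reset is taken from Appendix C of Ref. [8]. Stopping a martingale at a moving boundary goes back at least to Shepp [12], and Daniels [13] used the resulting equation perturbatively. What we add is the summed identity and the derivation of the susceptibility from it.

Section II introduces the model and proves the identity. We set the signal to zero in Sec. III to obtain the spectrum, and expand in the signal in Sec. IV to obtain the susceptibility. Section V concludes. Two appendices check elementary properties of the trajectories.

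## II. Model and backward equation

The membrane voltage obeys
$$
\dot v=\mu-v+\varepsilon s(t)+\eta(t). \tag{1}
$$
On reaching $v_T$, the neuron spikes, and $v$ is held at $v_R<v_T$ for a refractory period $\tau\ge0$. The signal $s$ is a given real, bounded, continuous function. The Markov noise $\eta=\pm\sigma$ leaves its plus state at rate $k_+>0$ and its minus state at rate $k_->0$. If it starts in the plus state, its distribution one refractory period later is
$$
P_{+|+}=\frac{k_-+k_+e^{-(k_++k_-)\tau}}{k_++k_-},\qquad P_{-|+}=1-P_{+|+}. \tag{2}
$$
Throughout, we assume
$$
\mu-\sigma<v_T<\mu+\sigma . \tag{3}
$$
The first inequality is the restriction made in Ref. [8]. The second is implicit there, since without it the neuron has no spontaneous activity.

In the variable $z=(v-\mu+\sigma)/(2\sigma)$, the threshold satisfies $0<z_T<1$, the reset is any $z_R<z_T$, and
$$
\dot z=\xi(t)-z+u(t),\qquad u=\frac{\varepsilon s}{2\sigma}. \tag{4}
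$$
Here $\xi=1$ in the plus state and $\xi=0$ in the minus state. We remove the signal from this equation by setting
$$
x=z-y,\qquad y(t)=\int_0^\infty dt'\,e^{-t'}u(t-t'). \tag{5}
$$
Since $\dot y=u-y$, we have $\dot x=\xi-x$ from the end of each refractory period until the next spike.

Start the system in any state at time zero, and let $0\le t_0<t_1<\cdots$ be the spike times. We take $\varepsilon$ so small that $|u|\le\kappa:=\frac12\min(z_T,1-z_T)$. The following facts then hold almost surely and can be read off from Eq. (4) (see Appendix A):

* (a) Every spike occurs in the plus state.
* (b) All $t_n$ are finite, and $t_{n+1}-t_n\ge c$ for a constant $c>0$ independent of the signal.
* (c) From $t_0$ on, $x$ stays in a fixed compact subset of $(-\infty,1)$.

The backward equation for $\dot x=\xi-x$, with a complex parameter $\lambda$, is
$$
\begin{aligned}
(1-x)\,h_+'+k_+(h_--h_+)&=\lambda h_+,\\
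-x\,h_-'+k_-(h_+-h_-)&=\lambda h_- .
\end{aligned} \tag{6}
$$
We need only one solution. Insert $h_+=\sum a_nx^n$ and $h_-=\sum b_nx^n$ with $a_0=1$. The second line, and then the first, give
$$
b_n=\frac{k_-}{n+k_-+\lambda}\,a_n,\qquad
a_{n+1}=\frac{(n+\lambda)(n+k_++k_-+\lambda)}{(n+1)(n+k_-+\lambda)}\,a_n .
$$
This is the recursion that defines the hypergeometric series, so
$$
\begin{aligned}
h_+(x)&={}_2F_1(\lambda,\,k_++k_-+\lambda;\,k_-+\lambda;\,x),\\
h_-(x)&=\frac{k_-}{k_-+\lambda}\;{}_2F_1(\lambda,\,k_++k_-+\lambda;\,1+k_-+\lambda;\,x).
\end{aligned} \tag{7}
$$
The only other property of ${}_2F_1$ that we use is its analyticity in all four arguments, which holds when $x\notin[1,\infty)$ and the third argument is not $0,-1,-2,\dots$ [14]. Thus $h_\pm$ are analytic in $(x,\lambda)$ for $x<1$ and $\operatorname{Re}\lambda>-k_-$, and by continuation they solve Eq. (6) on this whole domain. Note that $h_\pm\equiv1$ for $\lambda=0$. We abbreviate
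$$
H(x)=P_{+|+}\,h_+(x)+P_{-|+}\,h_-(x). \tag{8}
$$

Now let $\operatorname{Re}\lambda\ge0$, and write $j=\pm$ for the current noise state. We follow
$$
M(t)=e^{-\lambda t}h_j(x(t))
$$
from time $t_n+\tau$ until the threshold is reached at $t_{n+1}$. When the noise switches, $M$ jumps by $\Delta=e^{-\lambda t}[h_{-j}(x)-h_j(x)]$. Between switches, Eq. (6) says that $\dot M=-k_j\Delta$. If $N(t)$ counts the switches, then
$$
dM=\Delta\,(dN-k_j\,dt), \tag{9}
$$
with $j$ evaluated just before $t$.

The integral of a bounded predictable process against a counting process minus its intensity is a martingale [15]. By (c), both $\Delta$ and $M$ are bounded. Optional stopping therefore gives $M$ the same mean at both ends of the interval.

At the end of the interval, $z=z_T$ and the noise is in the plus state, by (a). At its beginning, $z=z_R$, and by (a) and the strong Markov property the noise has the distribution (2), given the history up to $t_n$. Hence
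$$
\Big\langle e^{-\lambda t_{n+1}}\,h_+\big(z_T-y(t_{n+1})\big)\Big\rangle
=\Big\langle e^{-\lambda(t_n+\tau)}\,H\big(z_R-y(t_n+\tau)\big)\Big\rangle . \tag{10}
$$

Let $r(t)=\langle\sum_n\delta(t-t_n)\rangle$ be the firing rate, understood as a measure. Equation (10) says that the reset term of each spike cancels the threshold term of the next. For $\operatorname{Re}\lambda>0$, the sum of these terms over all spikes converges absolutely by (b), and it telescopes:
$$
\int_0^\infty dt\;r(t)\,e^{-\lambda t}\Big[h_+\big(z_T-y(t)\big)-e^{-\lambda\tau}H\big(z_R-y(t+\tau)\big)\Big]
=\Big\langle e^{-\lambda t_0}h_+\big(z_T-y(t_0)\big)\Big\rangle . \tag{11}
$$
This identity is exact in $\varepsilon$.

## III. Power spectrum

Set $\varepsilon=0$. By (a), every spike leaves the system in the same state. The interspike intervals are therefore independent copies of one random variable $I$, and the stationary rate is $r_0=1/\langle I\rangle$. Write $\rho(\lambda)=\langle e^{-\lambda I}\rangle$ for $\operatorname{Re}\lambda\ge0$. Equation (10) with $n=0$ and $t_0=0$ reads
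$$
\rho(\lambda)\,h_+(z_T)=e^{-\lambda\tau}H(z_R). \tag{12}
$$
The factor $h_+(z_T)$ is never zero. Indeed, it does not depend on $z_R$ or $\tau$, and for the admissible choice $z_R=\tau=0$ the right-hand side equals $1$. In particular, $\rho$ extends analytically across the imaginary axis.

Both final formulas involve the function
$$
W(\lambda):=\frac{h_+(z_T)-e^{-\lambda\tau}H(z_R)}{\lambda}=h_+(z_T)\,\frac{1-\rho(\lambda)}{\lambda}. \tag{13}
$$
It is analytic at $\lambda=0$, where the numerator vanishes. Letting $\lambda\downarrow0$ gives $W(0)=\langle I\rangle$ by monotone convergence, so the mean interval is finite. For real $f\ne0$, the equality $\rho(-2\pi if)=1$ would confine $I$ to the multiples of $1/f$, which Appendix B rules out. Therefore
$$
W(0)=1/r_0,\qquad W(-2\pi if)\ne0\quad\text{for all real }f. \tag{14}
$$

The spectrum $S(f)$ is the Fourier transform of the autocorrelation function of the stationary spike train,
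$$
\mathcal K(t)=r_0\big[\delta(t)+m(|t|)-r_0\big].
$$
Here $m(t)$ is the rate of further spikes after a spike at time zero. Its Laplace transform is $\sum_{n\ge1}\rho^n=\rho/(1-\rho)$. With $\lambda=\gamma-2\pi if$ and $\gamma>0$, we thus have
$$
\int_{-\infty}^{\infty}dt\;e^{2\pi ift-\gamma|t|}\,\mathcal K(t)
=r_0\operatorname{Re}\left[\frac{1+\rho}{1-\rho}-\frac{2r_0}{\lambda}\right]. \tag{15}
$$
By Eq. (14), the two poles at $\lambda=0$ cancel, and there are no others on the imaginary axis. The limit $\gamma\downarrow0$ is therefore locally uniform in $f$ and yields $S(f)$. For $f\neq0$, it equals $r_0(1-|\rho|^2)/|1-\rho|^2$.

To state the result in the notation of Ref. [8], let $\mathcal F(x,f)$ and $\mathcal G(x,f)$ be the two functions ${}_2F_1$ in Eq. (7), taken at $\lambda=-2\pi if$. Then $h_+=\mathcal F$ and $h_-=k_-\mathcal G/(k_--2\pi if)$. Inserting $\rho$ from Eq. (12), we find
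$$
\boxed{\;S(f)=r_0\,
\frac{\big|\mathcal F(z_T,f)\big|^2-\Big|P_{+|+}\mathcal F(z_R,f)+\frac{k_-P_{-|+}}{k_--2\pi if}\,\mathcal G(z_R,f)\Big|^2}
{\Big|e^{-2\pi if\tau}\mathcal F(z_T,f)-P_{+|+}\mathcal F(z_R,f)-\frac{k_-P_{-|+}}{k_--2\pi if}\,\mathcal G(z_R,f)\Big|^2}\;} \tag{16}
$$
with $S(0)$ given by continuity. This proves the first formula of Droste and Lindner throughout the regime (3). Without a refractory period, it reduces to
$$
S(f)=r_0\,\frac{|\mathcal F(z_T,f)|^2-|\mathcal F(z_R,f)|^2}{|\mathcal F(z_T,f)-\mathcal F(z_R,f)|^2}.
$$

## IV. Susceptibility

The susceptibility $\chi(f)$ is the factor by which a weak signal component $e^{-2\pi ift}$ is transferred to the firing rate. Let the signal be a real, finite sum of such components, for instance a single cosine. Then, by Eq. (5),
$$
s(t)=\sum_{f'}\hat s(f')\,e^{-2\pi if't},\qquad
y(t)=\sum_{f'}\hat y(f')\,e^{-2\pi if't},\qquad
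\hat y(f')=\frac{\varepsilon\,\hat s(f')}{2\sigma(1-2\pi if')}. \tag{17}
$$
We put $\hat s=\hat y=0$ at all other frequencies.

The component of the rate at frequency $f$ is measured by the average
$$
\hat r_\gamma(f)=\gamma\int_0^\infty dt\;r(t)\,e^{2\pi ift-\gamma t},\qquad 0<\gamma\le1, \tag{18}
$$
in the long-time limit $\gamma\downarrow0$. For a periodic rate, as assumed in Ref. [8], this limit is the ordinary Fourier coefficient. We make no such assumption and use only the bound that follows from (b),
$$
|\hat r_\gamma(f)|\le\hat r_\gamma(0)\le\frac{\gamma}{1-e^{-\gamma c}}\le1+\frac1c . \tag{19}
$$
Below, $o(1)$ denotes terms that vanish as $\gamma\downarrow0$ at fixed $\varepsilon$. The constants in $O(\cdot)$ depend only on $f$, $s$ and the model parameters.

Fix a real $f$, put $\lambda=\gamma-2\pi if$, and multiply Eq. (11) by $\gamma/\lambda$. The average on the right-hand side is bounded, and it tends to $1$ as $\lambda\to0$. The right-hand side thus becomes $\delta_{f,0}+o(1)$, with the Kronecker delta.

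On the left-hand side, Taylor's theorem shows that the square bracket, divided by $\lambda$, equals
$$
W(\lambda)-\frac{h_+'(z_T)}{\lambda}\,y(t)+e^{-\lambda\tau}\,\frac{H'(z_R)}{\lambda}\,y(t+\tau)+O(\varepsilon^2). \tag{20}
$$
The remainder is uniform in $t$ and $\gamma$. This is true even for $f=0$: since $h_\pm\equiv1$ at $\lambda=0$, the quotients $h_\pm'/\lambda$ and $h_\pm''/\lambda$ are analytic there. By Eq. (19), the remainder is still $O(\varepsilon^2)$ after integration. Inserting Eq. (17), we obtain
$$
W(\lambda)\,\hat r_\gamma(f)=\delta_{f,0}
+\sum_{f'}\frac{h_+'(z_T)-e^{2\pi i(f-f')\tau}H'(z_R)}{\lambda}\;\hat y(f')\,\hat r_\gamma(f-f')
+O(\varepsilon^2)+o(1). \tag{21}
$$
Here and from now on, the coefficients are evaluated at $\lambda=-2\pi if$. By their continuity and Eq. (19), this changes only the $o(1)$ term.

We use Eq. (21) twice. First, the sum is $O(\varepsilon)$, so Eq. (14) gives, at every frequency,
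$$
\hat r_\gamma(f)=r_0\,\delta_{f,0}+O(\varepsilon)+o(1).
$$
Second, we insert this estimate for the finitely many coefficients $\hat r_\gamma(f-f')$ in the sum. Up to $O(\varepsilon^2)+o(1)$, only the term $f'=f$ remains, and it equals $r_0\,\hat y(f)\,[h_+'(z_T)-H'(z_R)]/\lambda$. Dividing by $W(\lambda)$, we conclude that, for every real $f$ and every initial state,
$$
\limsup_{\gamma\downarrow0}\,\big|\hat r_\gamma(f)-r_0\,\delta_{f,0}-\varepsilon\,\chi(f)\,\hat s(f)\big|=O(\varepsilon^2),
\qquad
\chi(f)=\frac{r_0}{2\sigma(1+\lambda)}\,\frac{h_+'(z_T)-H'(z_R)}{\lambda\,W(\lambda)} . \tag{22}
$$

The response is thus linear to leading order. Written out with Eqs. (8) and (13), the susceptibility is
$$
\boxed{\;\chi(f)=-\frac{r_0}{2\sigma}\,\frac{1}{2\pi if-1}\;
\frac{\mathcal F'(z_T,f)-P_{+|+}\mathcal F'(z_R,f)-\frac{k_-P_{-|+}}{k_--2\pi if}\,\mathcal G'(z_R,f)}
{\mathcal F(z_T,f)-e^{2\pi if\tau}\Big[P_{+|+}\mathcal F(z_R,f)+\frac{k_-P_{-|+}}{k_--2\pi if}\,\mathcal G(z_R,f)\Big]}\;} \tag{23}
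$$
where primes denote derivatives in the first argument and $\chi(0)$ is given by continuity. This proves the second formula of Droste and Lindner, again throughout the regime (3). Without a refractory period, it reduces to
$$
\chi(f)=-\frac{r_0}{2\sigma}\,\frac{1}{2\pi if-1}\;\frac{\mathcal F'(z_T,f)-\mathcal F'(z_R,f)}{\mathcal F(z_T,f)-\mathcal F(z_R,f)} .
$$

## V. Concluding remarks

For a neuron that fires only in the plus state, we have derived both formulas of Ref. [8] from the conservation law (10). The calculation is short because it avoids the voltage density. That density jumps at the reset and can be singular at the fixed point $v=\mu-\sigma$, so it must be constructed piecewise. The functions $h_\pm$ are analytic at both points, and the order in which the two points lie never enters.

Each factor of Eq. (23) has a direct meaning. The prefactor is the stationary rate times the membrane filter (17). The numerator is the first-order effect of displacing threshold and reset. The denominator is $h_+(z_T)(1-\rho)$, the renewal factor that also governs the spectrum.

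The estimate (22) concerns individual Fourier coefficients, which is what determines $\chi$. We do not claim an error bound that is pointwise in time or uniform in frequency. As in Ref. [8], the regime in which the neuron can also fire in the minus state is not covered.

## Appendix A

We verify (a)–(c). Equation (5) and $|u|\le\kappa$ give $|y|\le\kappa$. Outside refractory periods, Eq. (4) gives the following bounds.

In the minus state, $\dot z\le\kappa-z$, which is negative near $z_T$. The threshold can therefore be reached only in the plus state. A switch at the very instant of crossing has probability zero, because the dwell times of the noise have a density. This proves (a).

In either state, $\dot z\ge0$ for $z\le-\kappa$. Hence $z\ge\min(z(0),z_R,-\kappa)$ at all times, and from the first spike on,
$$
\min(z_R,-\kappa)-\kappa\le x\le z_T+\kappa<1 .
$$
This proves (c).

In the plus state, $\dot z\ge1-z_T-\kappa\ge\kappa$. Since $z$ is bounded below, every sufficiently long stay in the plus state produces a spike. Such stays almost surely occur infinitely often, so all $t_n$ are finite. Finally, $\dot z\le2-z_R$ on $[z_R,z_T]$, so (b) holds with $c=(z_T-z_R)/(2-z_R)$.

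## Appendix B

We show that, for $\varepsilon=0$, the interval $I$ is not confined to a countable set. Measure time from the end of the refractory period. The threshold cannot be reached before $T=\ln[(1-z_R)/(1-z_T)]>0$.

Consider the event that the noise stays in the plus state until the next spike, except for one excursion $(a,b)$ with $0<a<b<T$. On this event, Eq. (4) gives $1-z(t)=e^{-t}(1-z_R+e^b-e^a)$ from time $b$ until the spike, and hence
$$
I=\tau+\ln\frac{1-z_R+e^b-e^a}{1-z_T}.
$$
The event has positive probability, the pair $(a,b)$ has a density on it, and $I$ is strictly increasing in $b$. Conditional on this event, $I$ therefore lies in any given countable set with probability zero.
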